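# When One Sensor per Error Is Enough: Localization of Randomly Placed Errors in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of a large dynamic network can be wrong in many places, while only a few of its $N$ states are measured. The known connectivity guarantees for finding these places treat the worst case. In a network of bounded degree they cover a bounded number of errors, unless every state is measured.

We determine which networks attain the counting bound of one sensor per error when errors and sensors are placed at random. For $1\ll k\ll N$, call a sequence of digraphs *cohesive* if no deletion of $O(k)$ nodes leaves a set of $\Omega(N)$ nodes each of which reaches only $O(N/k)$ others in the set. We prove that $1+\varepsilon$ sensors per error structurally resolve almost all errors, for every $\varepsilon>0$ and every error count proportional to $k$, if and only if the networks are cohesive. For undirected networks, designed sensor placements have this property only if random ones do. A stronger graph condition gives the exact positions of almost all errors, for generic linear dynamics and sufficiently rich signals. It holds for grids of dimension at least two and for 2-connected expanders of bounded degree. For bounded degrees, random weights and persistently exciting errors, a noniterative method finds these positions. It tolerates noise and weak nonlinearity at a level which is very small in terms of $k/N$, but does not otherwise depend on $N$.

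## 1 Introduction

This paper asks how many sensors are needed to localize many simultaneous errors in a network of ordinary differential equations. As in the work of Kahl, Weber and Kschischo [1], faults and model errors are unknown inputs acting on an unknown set of nodes, and this set is constant in time. Resolving $k$ such inputs takes at least $k$ sensors. We want to know which networks come close to this bound, where the sensors should go, and how the errors can then be found.

The criterion proposed in [1] is that $k$ be less than half the spark of a gammoid associated with the network. Related worst-case conditions govern attack identification [3, 4]. Such conditions are severe for sparse networks. An unmeasured node and its out-neighbours always form a dependent set. Thus, if every node of a square grid may be faulty, the spark criterion covers at most two errors until the last node has been measured. Independent failures, however, rarely occupy the worst positions.

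Several earlier results bear on typical errors. Kahl et al. [2] simulated invertibility for random input and output nodes, and gave a sensor placement algorithm for known input nodes. In network coding, Yao, Jaggi and Chen [5] locate errors with random values in polynomial time, up to an ambiguity described by flows. For matrices in general position, subspace methods locate $k$ sources of full rank with $k+1$ sensors [6, 7], but a sparse network is far from general position. Random node samples are also known to represent all cuts which are much smaller than the sample [8, 9]. In our problem the relevant cuts are as large as the sample. We know of no earlier characterization of the networks which attain the counting bound.

We obtain the following results.

1. For arbitrary digraphs, we give a necessary and sufficient condition for random sensors to attain the counting bound asymptotically against randomly placed errors (Theorem 1).
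2. We give a sufficient condition for exact localization of almost all errors at the same threshold. It is also necessary for undirected networks of bounded degree in which every node may be faulty (Theorem 2). Both sufficiency results come with explicit bounds for finite networks (Theorem 3).
3. For bounded degrees, random weights and persistent excitation, we give a noniterative recovery method with an error bound. The bound allows measurement noise, small errors at all nodes, an unknown initial state and nonlinear dynamics of small amplitude (Theorem 4).

Sensor placement, noniterative recovery and a usable criterion for recovery under noise are all raised as open problems in [1]. The proofs of our theorems are collected in the Supplemental Text.

## 2 Background

### 2.1 Networks with unknown inputs

We consider systems
$$
\dot x(t)=f(x(t))+w(t),\qquad y(t)=x_Z(t),\qquad t\in[0,T]. \tag{1}
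$$
The influence graph $g$ has node set $\mathcal N=\{1,\dots,N\}$ and an edge $u\to v$ when $f_v$ depends on $x_u$. We call $g$ *undirected* if the reverse of every edge is an edge. The sensors form the set $Z$. The support $S$ of the error $w$ is an unknown subset of a ground set $\mathcal L\subseteq\mathcal N$ of size $L$. Without prior information, $\mathcal L=\mathcal N$.

A *random set of mean size $k$* contains each node of $\mathcal L$ independently with probability $k/L$. We write $X+v$ and $X-v$ for $X\cup\{v\}$ and $X\setminus\{v\}$.

### 2.2 The gammoid and its closure

**Definition 1.** Let $\lambda(X,Z)$ be the largest number of node-disjoint directed paths from $X$ to $Z$, with paths of length zero allowed. The **closure** of $X$ is
$$\operatorname{cl}(X)=\{v\in\mathcal N:\lambda(X+v,Z)=\lambda(X,Z)\}.$$

For fixed $Z$, the map $X\mapsto\lambda(X,Z)$ is the rank function of a matroid [10, 11]. Its restriction to $\mathcal L$ is the gammoid of [1].

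**Definition 2.** Let $S$ and $Z$ be given.

1. The **suspects** are the nodes of $\operatorname{cl}(S)\cap\mathcal L$.
2. An error $v\in S$ is **resolved** if $v\notin\operatorname{cl}(S-v)$.
3. An error $v\in S$ is **pinpointed** if it is not in the closure of the other suspects.

By the exchange property, $v$ is pinpointed exactly when
$$\big(\operatorname{cl}(S)\setminus\operatorname{cl}(S-v)\big)\cap\mathcal L=\{v\}. \tag{2}$$
A pinpointed error is resolved, and it remains pinpointed when other errors are removed. The number of resolved errors is at most $\lambda(S,Z)\le|Z|$. This is the counting bound.

### 2.3 What the outputs reveal

Let $f(x)=Ax$, let the initial state be known, and admit smooth inputs which vanish to infinite order at $t=0$. Call $w$ *rich* if its components $w_v$, $v\in S$, satisfy no nontrivial joint homogeneous linear differential equation with constant coefficients. A set $X\subseteq\mathcal L$ *explains* the data if some input supported in $X$ produces the same output.

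**Proposition 1.** *For almost all $A$ with influence graph $g$, and every rich $w$:*

1. *If $S$ is known, the output determines $w_v$ exactly when $v$ is resolved.*
2. *Every smallest explanation consists of suspects.*
3. *An error belongs to every smallest explanation exactly when it is pinpointed. All smallest explanations then assign it its true time course.*

This is the usual subspace argument [5, 6, 7], and we claim no novelty for it. It reduces our question to one about two random sets in a digraph.

## 3 Results

### 3.1 Fragmentation

Suppose that a few deletions cut a network into pieces with a bounded number of errors each. Some pieces will receive more errors than sensors, and their surplus must pass through the deleted nodes. In a directed network the pieces need not be separated cleanly, so we describe this obstruction by reachability.

**Definition 3.** For $j\in\{0,1\}$, let $\varphi_j(h,m)$ be the largest size of a set $U\subseteq\mathcal L$ with the following property. There is a set $W\subseteq\mathcal N$ with $|W|\le h$ such that every $u\in U$ reaches at most $m$ nodes of $U$ after the deletion of $W$ and of at most $j$ further nodes. The further node may depend on $u$, but must differ from $u$. A deleted node reaches nothing, and every other node reaches itself. The **fragmentation** at scale $k$ is
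$$\operatorname{Fr}_j(C)=\frac1L\,\varphi_j\!\left(Ck,\frac{CL}{k}\right).$$

All asymptotic statements refer to a sequence of triples $(g,\mathcal L,k)$ with
$$k\to\infty,\qquad k/L\to0 .$$

**Definition 4.** The sequence is **cohesive** if $\operatorname{Fr}_0(C)\to0$ for every fixed $C$. It is **doubly cohesive** if $\operatorname{Fr}_1(C)\to0$ for every fixed $C$.

Neither property changes when $k$ is multiplied by a constant. For undirected graphs, cohesion says that deleting $O(k)$ nodes cannot put a positive fraction of $\mathcal L$ into components with $O(L/k)$ nodes of $\mathcal L$. Quantities of this kind are studied as fragmentability [13] and network dismantling [14].

### 3.2 The sensor threshold

**Theorem 1.** *For any sequence as above, the following are equivalent.*

**(a)** *The sequence is cohesive.*

**(b)** *For all fixed $a>0$ and $0<\varepsilon\le1$, independent random sets $S$ and $Z$ of mean sizes $ak$ and $(1+\varepsilon)ak$ leave $o(k)$ errors unresolved in expectation.*

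**(c)** *For all $a,\varepsilon,S,Z$ as in (b), the expected number of suspects is $o(L)$.*

*For undirected graphs these are also equivalent to:*

**(d)** *For all fixed $a>0$ and $0<\varepsilon\le1$, some deterministic set of at most $(1+\varepsilon)ak$ sensors in $\mathcal N$ leaves $o(k)$ errors unresolved in expectation, for random $S$ of mean size $ak$.*

No assumption on degrees is made. With $(1-\varepsilon)k$ sensors, at least $\varepsilon k$ of $k$ errors remain unresolved for every placement. In a cohesive network the threshold is therefore one sensor per error, with no factor $\log(N/k)$.

Exact localization has one more obstruction. If all paths from $u$ to the sensors pass through another node $c\in\mathcal L$, then an error at $u$ can be attributed to $c$. In an undirected graph, call $u$ *pendant* if, for some $c\ne u$, its component in $g-c$ has at most $N/k$ nodes.

**Theorem 2.** *If the sequence is doubly cohesive, then for all $a,\varepsilon,S,Z$ as in Theorem 1(b), the expected number of errors which are not pinpointed is $o(k)$.*

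*For undirected graphs of bounded degree with $\mathcal L=\mathcal N$, the converse holds too. In this class, a sequence is doubly cohesive if and only if it is cohesive and has $o(N)$ pendant nodes.*

### 3.3 Bounds for finite networks

The sufficiency statements follow from an inequality which holds in every digraph.

**Theorem 3.** *Let $0<\varepsilon\le1$, $(1+\varepsilon)k\le L/2$ and $M\ge1$, and put*
$$\rho_j=\operatorname{Fr}_j(24M^2)+\frac1{\varepsilon M}+\frac1k .$$
*For independent random sets $S$ and $Z$ of mean sizes $k$ and $(1+\varepsilon)k$,*
$$
\frac{\mathbb E\,\#\{\text{unresolved errors}\}}{k}\le\frac{\mathbb E\,\#\{\text{suspects}\}}{L}\le\frac{76\rho_0}{\varepsilon}, \tag{3}
$$
$$
\frac{\mathbb E\,\#\{\text{errors not pinpointed}\}}{k}\le\frac{160\rho_1}{\varepsilon}. \tag{4}
$$

The proof does not enumerate cuts. It splits the nodes into three parts, in the manner of Dulmage and Mendelsohn [15]. Averaging over the error density, as in area theorem arguments for erasure codes [16], shows that one more error usually changes this splitting at only $O(L/k)$ nodes. The main step is to show that, if many errors nevertheless remain unresolved, a maximum family of disjoint paths yields a fragmentation of the network.

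### 3.4 Noniterative recovery from noisy data

Fix a constant $D\ge1$ and a frequency $\omega\in[1/D,D]$. Divide the record into $J$ windows of length $\ell=T/J$. For a vector signal $z$, define the matrix of windowed Fourier coefficients
$$
(\mathcal Fz)_{vj}=\frac1{\ell\sqrt J}\int_{(j-1)\ell}^{j\ell}z_v(t)\,e^{-i\omega t}\sin(\pi t/\ell)\,dt,\qquad j=1,\dots,J .
$$
The method uses the linearization $A$ of the model, a signal level $\sigma>0$ and a tolerance $0<\gamma\le1/2$. We make three assumptions.

**(A1)** All in-degrees and out-degrees are at most $D$. The diagonal entries of $A$ are fixed in $[-D,D]$. The weights $A_{vu}$ of the edges $u\to v$, $u\neq v$, are independent, lie in $[-1,1]$ and have densities bounded by $D$. All other entries vanish.

**(A2)** The data come from $\dot x=f(x)+w+b$, $y=x_Z+\xi$, with $w$ square integrable and supported on $S$. Along the trajectory, $|x_v|\le\alpha$ and $|f_v(x)-(Ax)_v|\le D\alpha^2$ for all $v$. Each component of the background error $b$ and of the noise $\xi$ has root mean square at most $\nu$.

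**(A3)** The rows of $\Omega=\mathcal Fw/\sigma$ indexed by $S$ satisfy $I\preceq\Omega_S\Omega_S^*\preceq\kappa^2I$ for some $\kappa\ge1$, and
$$\nu+\alpha^2+\alpha/\ell\le\gamma^5\sigma .$$

Put $H=i\omega I-A$. Let $\Pi$ be the orthogonal projection of $\mathbb C^N$ whose kernel is spanned by the columns $He_u$, $u\notin Z$. Write $\pi_u=\Pi e_u$, and let $\Pi_Q$ be the matrix with columns $\pi_u$, $u\in Q$. Extend $y$ by zeros outside $Z$, and form $R=\Pi H\mathcal Fy/\sigma$.

1. Let $\mathcal V$ be spanned by the left singular vectors of $R$ with singular values at least $\gamma^3$. Put $Q=\{u\in\mathcal L:\operatorname{dist}(\pi_u,\mathcal V)\le\gamma/2\}$.
2. Put $\hat\Omega_Q=(\Pi_Q^*\Pi_Q+\gamma^3I)^{-1}\Pi_Q^*R$, and set the other rows of $\hat\Omega$ to zero. Return the set $\hat S$ of nodes whose rows have norm at least $1/2$.

Step 1 is the MUSIC test [6], and step 2 is a ridge regression. The new point is the following guarantee, which needs no restricted isometry or coherence hypothesis.

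**Theorem 4.** *Assume (A1), $0<\varepsilon\le1$ and $2k\le L$. Let $S$ be random of mean size $k$, let $Z$ be fixed or random, and let $A,S,Z$ be independent. Let $\Upsilon$ be the expected number of errors not pinpointed by $Z$ in an independent random set of mean size $(1+\varepsilon/2)k$.*

*There is a random variable $\Xi=\Xi(A,S,Z)$ such that, almost surely, every record satisfying (A2) and (A3) obeys*
$$|\hat S\,\triangle\,S|\le4\|\hat\Omega-\Omega\|_F^2\le\kappa^2\,\Xi .$$
*With a constant $c$ depending only on $D$,*
$$\mathbb E\,\Xi\le c\left(\Upsilon+\frac{N^2}{\varepsilon k\log(1/\gamma)}\right).$$

For $0<\delta\le1$, the choice
$$\gamma=\exp\!\big(-(N/k)^2/(\varepsilon\delta)\big) \tag{5}$$
gives $\mathbb E\,\Xi\le c(\Upsilon+\delta k)$. For random sensors of mean size $(1+\varepsilon)k$, Theorem 3 bounds $\Upsilon$, and $\Upsilon=o(k)$ in doubly cohesive networks.

## 4 Examples

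In this section $\mathcal L=\mathcal N$.

### 4.1 Grids and expanders

Consider undirected graphs of degree at most $\Delta$. Suppose that every connected set $X$ with $|X|\le N/2$ has at least $\psi(|X|)$ neighbours outside $X$, for a fixed function $\psi\ge2$ tending to infinity. This covers the grids $\{1,\dots,n\}^d$ for fixed $d\ge2$ [18], and 2-connected expanders. *These graphs are doubly cohesive at every scale $1\ll k\ll N$.*

There are no pendant nodes, so by Theorem 2 it suffices to check cohesion. Let $U,W$ attain $\operatorname{Fr}_0(C)$, and fix $\eta\in(0,1)$. At most $\Delta Ck$ edges meet $W$. We sort the components of $g-W$ by size.

- Those with fewer than $\eta N/k$ nodes contain at most $\Delta C\eta N$ nodes in total.
- Those with between $\eta N/k$ and $N/(\eta k)$ nodes each have a number of edges to $W$ tending to infinity. There are $o(k)$ of them, with $o(N)$ nodes in total.
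- There are at most $\eta k$ larger ones, each with at most $CN/k$ nodes of $U$.

Hence $\limsup\operatorname{Fr}_0(C)\le(\Delta+1)C\eta$, and $\eta$ is arbitrary.

Since this holds for every sequence with $k\to\infty$ and $k/N\to0$, a diagonal argument gives a statement at fixed density. Given $\varepsilon$ and $\delta$, random sensors achieve $\Upsilon\le\delta k$ for every sufficiently small fixed $k/N$ and all large $N$. Under (A1)–(A3), the method then misclassifies at most $2c\kappa^2\delta k$ nodes in expectation, and the tolerance (5) is independent of $N$.

### 4.2 A feed-forward network

Direct all edges of the square grid upwards or to the right. *This acyclic network is also doubly cohesive at every scale $1\ll k\ll N$.*

Let $U,W$ attain $\operatorname{Fr}_1(C)$. Put $m=CN/k$ and $b=\lceil\sqrt m\rceil$, and fix an integer $r$. Tile all but $o(N)$ nodes by boxes of side $rb$. Discard the nodes which share a row or column of their box with a node of $W$. There are $O(bk)=o(N)$ of these.

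If $u,v$ remain in the same box and $v$ lies strictly above and to the right of $u$, then two internally disjoint L-shaped paths lead from $u$ to $v$ in $g-W$. So each remaining $u\in U$ has at most $m+1$ such nodes $v\in U$.

Split the box into $r^2$ cells of side $b$. Each of the $2r-1$ rising diagonals of cells contains at most $b^2+m+1\le3b^2$ remaining nodes of $U$, as one sees from its first occupied cell. Thus $\limsup\operatorname{Fr}_1(C)\le6/r$, and $r$ is arbitrary.

### 4.3 Trees

Deleting at most $k$ nodes cuts a tree into components of size at most $N/k$, so $\operatorname{Fr}_0(1)=1$. Undirected trees therefore fail even property (d) of Theorem 1. Trees and grids both have bounded spark unless fully measured, so the spark does not detect the difference between them.

## 5 Discussion

For randomly placed errors, the ability to reach one random sensor per error is governed by resistance to fragmentation. In cohesive networks, optimizing the sensor positions gives no gain to first order. Under the assumptions of Theorem 4, the structural result survives noise at a level which is uniform in the network size at fixed error density.

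The results concern almost all errors, and a vanishing fraction may be missed. The excitation condition in (A3) requires at least $|S|$ windows and excludes errors with proportional time courses. Theorem 4 estimates the positions and the windowed Fourier coefficients at one frequency, and it covers nonlinear dynamics only at small amplitude. The tolerance (5) is far too small to guide practice, and we do not claim that it is optimal. Its correct dependence on $N/k$, which should differ between grids and expanders, remains open.

---

# Supplemental Text

## S1 Explanations and closed sets

**Proof of Proposition 1.** Every nonzero polynomial in $s=d/dt$ acts bijectively on the smooth functions which vanish to infinite order at $0$. These functions therefore form a vector space over $\mathbb R(s)$, and richness is linear independence in this space.

After subtracting the free response, the output is $\mathcal T w$, where $\mathcal T$ consists of the rows $Z$ of $(sI-A)^{-1}$. For almost all $A$, each column set $\mathcal T_X$ has rank $\lambda(X,Z)$ over $\mathbb R(s)$ [12]. Statement 1 follows.

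If $S\subseteq\operatorname{cl}(X)$, the columns $\mathcal T_S$ are combinations of the columns $\mathcal T_X$, so $X$ explains the data. Otherwise some row vector annihilates $\mathcal T_X$ but not $\mathcal T_S$. By richness it does not annihilate the output, so $X$ is no explanation.

The smallest explanations are thus the bases of the set of suspects. A node lies in all these bases exactly when it is outside the closure of the other suspects. In that case a row vector annihilates the columns of all other suspects but not its own, and this determines its signal. ∎

Call $\Phi$ *closed* if $\operatorname{cl}(\Phi)=\Phi$. Its set of *exits* $\operatorname{ex}\Phi$ consists of the nodes of $\Phi$ which are sensors or have an out-neighbour outside $\Phi$. The following fact is classical (compare [11]).

**Lemma 1.** *If $\Phi$ is closed, then $|\operatorname{ex}\Phi|=\lambda(\Phi,Z)$.*

**Proof.** Every path from $\Phi$ to $Z$ contains an exit, so $|\operatorname{ex}\Phi|\ge\lambda(\Phi,Z)$.

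By Menger's theorem, some set $X$ of size $\lambda(\Phi,Z)$ meets all these paths. Let $\Phi'$ consist of the nodes all of whose paths to $Z$ meet $X$. Then $\Phi\subseteq\Phi'$ and $\lambda(\Phi',Z)\le|X|$, so $\Phi'=\Phi$. A node of $\Phi'\setminus X$ is not a sensor, and its out-neighbours lie in $\Phi'$. Hence $\operatorname{ex}\Phi\subseteq X$. ∎

## S2 Fragmentations obtained from a linking

In this section $S\subseteq\mathcal L$ and $Z$ are fixed, and $\lambda=\lambda(S,Z)$. Define
$$
F=\mathcal L\setminus\operatorname{cl}(S),\qquad B=\{v\in\mathcal L:\lambda(S,Z+v)>\lambda\},\qquad K=\mathcal L\setminus(F\cup B).
$$
A new error raises the rank in $F$, a new sensor raises it in $B$, and neither does in $K$.

### S2.1 Parallel classes

For $u\notin\operatorname{cl}(S)$, put $\Psi(u)=\operatorname{cl}(S+u)\setminus\operatorname{cl}(S)$. By the exchange property, these *classes* partition $\mathcal N\setminus\operatorname{cl}(S)$. Let
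$$
F_0=\{u\in F:\Psi(u)\cap Z\ne\emptyset\},\qquad F_1=\{u\in F:|\Psi(u)\cap\mathcal L|\ge2\},
$$
and put $\Sigma_F=\sum_{u\in F}|\Psi(u)\cap\mathcal L|$.

**Lemma 2.** *For every $m>0$,*
$$|F_0|\le\varphi_0(3|Z|,m)+\Sigma_F/m,\qquad |F_1|\le2\varphi_1(2|Z|,m)+\Sigma_F/m .$$

**Proof.** Put $\Phi=\operatorname{cl}(S)$. For a class $\Psi$, the set $\Phi\cup\Psi$ is closed and has rank $\lambda+1$. Let
$$E_\Psi=\Psi\cap\operatorname{ex}(\Phi\cup\Psi),\qquad I_\Psi=\operatorname{ex}\Phi\setminus\operatorname{ex}(\Phi\cup\Psi).$$
An exit of $\Phi\cup\Psi$ which lies in $\Phi$ is an exit of $\Phi$. Lemma 1 therefore gives $|E_\Psi|=1+|I_\Psi|$.

A node of $I_\Psi$ is not a sensor. It has out-neighbours outside $\Phi$, and all of them lie in $\Psi$. So the sets $I_\Psi$ are disjoint, and $\sum_\Psi|I_\Psi|\le\lambda$.

Choose $c_\Psi\in E_\Psi$ for each class, and put
$$W=\operatorname{ex}\Phi\cup\bigcup_\Psi(E_\Psi-c_\Psi).$$
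Then $|W|\le2\lambda\le2|Z|$. Deleting $W$ and $c_\Psi$ removes all exits of $\Phi\cup\Psi$. After this deletion, no node of $\Psi$ reaches another class.

At most $\Sigma_F/m$ nodes of $F$ lie in classes with more than $m$ nodes of $\mathcal L$. Discard these nodes.

For the first bound, delete $W$ and the nodes $c_\Psi$ of the at most $|Z|$ classes which meet $Z$, and take the rest of $F_0$ as $U$. For the second, take as $U$ the rest of $F_1$ without the nodes $c_\Psi$. This retains at least half of the rest of $F_1$, and $c_\Psi$ serves as the further node in Definition 3. ∎

### S2.2 The residual network

Replace each node $v$ by an arc $v^-\to v^+$ of capacity one. Add arcs of infinite capacity $u^+\to v^-$ for the edges $u\to v$, $\mathsf s\to v^-$ for $v\in S$, and $v^+\to\mathsf t$ for $v\in Z$. We reserve the word *vertex* for this auxiliary network.

Fix $\lambda$ disjoint paths from $S$ to $Z$, called the *linking paths*. They define a maximum flow. Write $x\leadsto x'$ if $x$ reaches $x'$ in its residual network. For $v\in\mathcal L$, the augmenting path criterion says
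$$v\in F\iff v^-\leadsto\mathsf t,\qquad v\in B\iff\mathsf s\leadsto v^+ .$$

Consider adding an error $u$. If $u\in F$, an augmenting path from $u^-$ avoids all vertices previously reachable from $\mathsf s$, so these remain reachable afterwards. If $u\notin F$, the flow remains maximal, and everything reachable from $u^-$ becomes reachable from $\mathsf s$. Thus $B$ increases with $S$, and
$$
\Sigma_K:=\#\{(u,v)\in K^2:u^-\leadsto v^+\}\le\sum_{u\in\mathcal L}\big(|B(S+u)|-|B(S)|\big). \tag{6}
$$

Paths of $g$ may run forward through the nodes of linking paths, which residual paths cannot do. The next lemma overcomes this difference by cutting each linking path at a few places.

**Lemma 3.** *For $m>0$ and $0<r\le1$,*
$$|K|\le2\varphi_0\big(3\lambda(1+rm),m\big)+\frac{2\Sigma_K}m+\frac{3\lambda}r .$$

**Proof.** Let $K'$ consist of the nodes $u\in K$ with $u^-\leadsto v^+$ for at most $m$ nodes $v\in K$. For a vertex $x$, put
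$$I(x)=\{u\in K':u^-\leadsto x\},$$
and call $x$ *light* if $|I(x)|\le m$. Let $K''=\{v\in K':v^+\text{ is light}\}$. Counting pairs gives
$$|K\setminus K''|\le2\Sigma_K/m .$$

The sets $I(x)$ increase along residual arcs. Every arc of a linking path has its reverse in the residual network. So the sets $I(x)$ decrease along each linking path, and its light vertices form a final segment.

*Choice of the deleted set.* Let $X$ contain each node of $K'$ independently with probability $r$. Call $I(x)\cap X$ the *label* of $x$. Let $W$ consist of the nodes $z$ on linking paths such that $z^+$ is light and either $z^-$ is not light or the labels of $z^-$ and $z^+$ differ.

On one linking path, the first alternative occurs at most once. The number of label changes within the light segment is at most the size of its first label, whose expectation is at most $rm$. Hence $\mathbb E|W|\le\lambda(1+rm)$.

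Let $Y$ be the union of the sets $I(x)$ over the vertices $x$ of linking paths which have empty label. On one path these sets are nested, so $K'$ can be ordered, independently of $X$, to make each of them an initial segment. Those with empty label precede the first element of $X$. The expected number of nodes before that element is at most $1/r$. Hence $\mathbb E|Y|\le\lambda/r$.

By Markov's inequality we can fix $X$ with $|W|\le3\lambda(1+rm)$ and $|Y|\le3\lambda/r$.

*Labels along paths of $g-W$.* Take a path in $g-W$ from $u$ to a node $v\in K''$, and lift it to $u^-,u^+,\dots,v^-,v^+$. Each arc $x\to x'$ of the lift is either residual, or is $z^-\to z^+$ for a node $z\notin W$ on a linking path. In both cases, if $x'$ is light, then $x$ is light and its label is contained in that of $x'$. Induction backwards from $v^+$ shows that labels increase along the whole lift.

*Two fragmented sets.* Let $U_1$ consist of the nodes $u\in K''$ for which $u^+$ has a nonempty label. For $u\in U_1$, choose $u_0$ in this label. Every $v\in U_1$ reached from $u$ in $g-W$ satisfies $u_0^-\leadsto v^+$. Since $u_0\in K'$, there are at most $m$ such nodes $v$.

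Let $U_0=K''\setminus(U_1\cup Y)$. On a path in $g-W$ from $u\in U_0$ to $v\in U_0$, all labels are empty. Suppose that this path meets a linking path, first at $z$. Then $u^-\leadsto z^-$, so $u\in I(z^-)\subseteq Y$, a contradiction. The lift is therefore residual, and $u^-\leadsto v^+$. Again there are at most $m$ such nodes $v$.

Both $U_0$ and $U_1$ have size at most $\varphi_0(3\lambda(1+rm),m)$, and $K''\subseteq U_0\cup U_1\cup Y$. ∎

## S3 Proof of Theorem 3

Put $p=k/L$ and $q=(1+\varepsilon)p$. If $Mp>1$, all of $\mathcal L$ may be deleted in the definition of $\operatorname{Fr}_j(24M^2)$, and the bounds in terms of $\rho_j$ are trivial. So assume $Mp\le1$, and put $m=M/p$ and $r=Mp$.

Give the nodes $v\in\mathcal L$ independent uniform times $t_v\in[0,1]$, and let $S_t=\{v:t_v\le t\}$. Write $\mathbb E_t$ for the expectation with error set $S_t$. Write $\overline{\mathbb E}$ for its average over $t\in[p,(1+\varepsilon/2)p]$.

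**Step 1: a new error has a small effect.** Let $h$ be an increasing set function with values in $[0,L]$. The Margulis–Russo formula gives
$$
\frac d{dt}\mathbb E_th=\sum_{u\in\mathcal L}\mathbb E_t[h(S+u)-h(S-u)]\ge\sum_{u\in\mathcal L}\mathbb E_t[h(S+u)-h(S)] .
$$
The average of the right side is therefore at most $2L/(\varepsilon p)$. Apply this to $h=|\operatorname{cl}(S)\cap\mathcal L|$ and, using (6), to $h=|B|$. We obtain
$$\overline{\mathbb E}\,\Sigma_F/m\le\frac{2L}{\varepsilon M},\qquad\overline{\mathbb E}\,\Sigma_K/m\le\frac{2L}{\varepsilon M}.$$

By Chebyshev's inequality, $\lambda\le|Z|\le4k$ outside an event of probability at most $1/(2k)$. When this bound holds, Lemmas 2 and 3 delete at most $24M^2k$ nodes, and $3\lambda/r\le12L/M$. Hence
$$
\overline{\mathbb E}|K|\le16\rho_0L,\qquad\overline{\mathbb E}|F_0|\le2\rho_0L,\qquad\overline{\mathbb E}|F_1|\le2\rho_1L . \tag{7}
$$

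**Step 2: counting essential endpoints.** Call an error or a sensor *essential* if its removal lowers $\lambda$. Essential errors start linking paths, and essential sensors end them. If $n_2$ linking paths have both ends essential, then
$$\#\{\text{essential errors}\}+\#\{\text{essential sensors}\}\le|S|+n_2 . \tag{8}$$

Let such a path run from $v$ to $z$. Replacing it by the trivial path at $z$ shows that $z\notin\operatorname{cl}(S-v)$. On the other hand,
$$\lambda(S+z,Z)\le1+\lambda(S,Z-z)=\lambda,$$
because at most one path of a disjoint family contains $z$. So $z\in\operatorname{cl}(S)$. Thus $v$ belongs to the set $F_0$ formed for the error set $S-v$.

For any property $\mathcal P$, independence gives
$$
\mathbb E_t\#\{v\in S:\mathcal P(v,S-v)\}=\frac t{1-t}\,\mathbb E_t\#\{v\in\mathcal L\setminus S:\mathcal P(v,S)\}.
$$
The same holds for $Z$, with $q$ in place of $t$. Since $t\le1/2$, taking expectations in (8) yields
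$$t\,\mathbb E_t|F|+q\,\mathbb E_t|B|\le tL+2t\,\mathbb E_t|F_0| .$$
Now $|F|\ge L-|B|-|K|$, so
$$(q-t)\,\mathbb E_t|B|\le t\,\mathbb E_t|K|+2t\,\mathbb E_t|F_0| .$$
On our interval $t/(q-t)\le3/\varepsilon$. By (7), $\overline{\mathbb E}|B|\le60\rho_0L/\varepsilon$. All suspects lie in $B\cup K$, and hence
$$\overline{\mathbb E}\,|\operatorname{cl}(S)\cap\mathcal L|\le76\rho_0L/\varepsilon . \tag{9}$$

**Step 3: return to $t=p$.** The closure increases with $t$, so (9) also holds at $t=p$. For every $p$, the expected number of unresolved errors is
$$p\sum_{v\in\mathcal L}\Pr[v\in\operatorname{cl}(S_p-v)]\le p\,\mathbb E|\operatorname{cl}(S_p)\cap\mathcal L| .$$
This proves (3).

Let $\beta(t)=\sum_{v\in\mathcal L}\Pr[v\text{ is not pinpointed in }S_t+v]$. This function is nondecreasing. Conditioning on $v\notin S_t$ and using (2), we get
$$\beta(t)\le\frac1{1-t}\,\mathbb E_t\big(|\operatorname{cl}(S)\cap\mathcal L|+|F_1|\big).$$
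By (7), (9) and $\rho_0\le\rho_1$, it follows that $\beta(p)\le160\rho_1L/\varepsilon$. The expected number of errors not pinpointed is $p\beta(p)$, which proves (4). ∎

## S4 Proof of Theorem 1

Apply Theorem 3 at scale $ak$, pass to the limit along the sequence, and then let $M\to\infty$. This gives (a)⇒(c). The first inequality in (3) gives (c)⇒(b). For (b)⇒(d), use (b) with $\varepsilon/2$ and select a realization of $Z$. This is possible because $|Z|\le(1+\varepsilon)ak$ with probability tending to one.

Now suppose that (a) fails. Along a subsequence there are constants $C\ge1$, $\delta\in(0,1]$ and disjoint sets $U,W$ with $|U|\ge\delta L$ and $|W|\le Ck$, such that each node of $U$ reaches at most $m=CL/k$ nodes of $U$ in $g-W$. Disjointness can be arranged because $|W|=o(L)$. Below, reachability refers to $g-W$.

At least $|S|-\lambda(S,Z)$ errors are unresolved. We will find $a$ and $\varepsilon$ for which this difference has expectation at least $k$.

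Let $S$ and $S'$ be independent random sets of density $p=ak/L\le1/2$, and put $e(X)=|S\cap X|-|S'\cap X|$. If $|X\cap\mathcal L|=n$, then $e(X)$ is symmetric, has variance $s^2\ge pn$, and has fourth moment at most $s^2+3s^4$. Hölder's inequality gives
$$\mathbb E|e(X)|\ge\frac{s^2}{\sqrt{1+3s^2}}\ge\frac{pn}{\sqrt{1+3pn}} . \tag{10}$$

### S4.1 Random sensors fail

Call $X\subseteq\mathcal N\setminus W$ a *trap* if no edge of $g-W$ leaves it. A path of $g$ starting in a trap ends there or meets $W$. Hence
$$|S|-\lambda(S,S')\ge\max_{X\text{ trap}}e(X)-Ck .$$
It suffices to find $a\ge1$ with
$$\mathbb E\max_{X\text{ trap}}e(X)\ge(C+2)k . \tag{11}$$
Indeed, take $\varepsilon=1/a$ and couple $Z\supseteq S'$. The additional sensors number $k$ on average, and each raises $\lambda$ by at most one.

Put $\eta=\delta/(8(C+2))$. Let $U'$ consist of the nodes of $U$ which are reached from at most $\eta L/k$ nodes of $U$. Along a further subsequence, one of the following cases always holds.

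*Case 1: $|U'|\ge\delta L/2$.* Take $a=1/(2\eta)$, and let $X$ be the trap of all nodes reached from $S\cap U'$. For $v\notin U'$, the events $v\in S\cap X$ and $v\in S'\cap X$ have equal probability. For $v\in U'$, the first has probability $p$, and the second has probability at most $p\cdot a\eta=p/2$. Thus $\mathbb E\,e(X)\ge a\delta k/4=(C+2)k$.

*Case 2: $|U\setminus U'|\ge\delta L/2$.* Let $X^*$ consist of the nodes of $g-W$ which reach at most $m$ nodes of $U$. This is a trap containing $U$. For $u\in U$, let $X_u$ consist of the nodes of $X^*$ which reach $u$. Define $h=0$ outside $X^*$, and
$$h(v)=1-\frac1m\,\#\{u\in U:v\in X_u,\ e(X_u)<0\}\qquad(v\in X^*).$$
The function $h$ takes values in $[0,1]$ and does not decrease along edges of $g-W$. Its upper level sets are therefore traps, and
$$
\max_{X\text{ trap}}e(X)\ge\int_0^1e(\{h>\theta\})\,d\theta=e(X^*)+\frac1m\sum_{u\in U}\max\{-e(X_u),0\}.
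$$
The first term has mean zero. If $u\in U\setminus U'$ and $a\eta\ge1$, then (10) gives $\mathbb E|e(X_u)|\ge\sqrt{a\eta}/2$. By symmetry, the right side has expectation at least $\delta k\sqrt{a\eta}/(8C)$. A large fixed $a$ gives (11).

This proves (b)⇒(a).

### S4.2 In undirected graphs every placement fails

Each component of $g-W$ contains at most $m$ nodes of $U$. At most $\delta L/(2m)$ components have more than $2m/\delta$ nodes of $\mathcal L$. The other components, which we call small, therefore contain at least $\delta L/2$ nodes of $\mathcal L$.

Let $Z$ be deterministic with $|Z|\le(1+\varepsilon)ak$. Summing over the components $X$, we have $\lambda(S,Z)\le|W|+\sum_X\min\{|S\cap X|,|Z\cap X|\}$. Hence
$$
|S|-\lambda(S,Z)\ge\frac{|S|-|Z|}2-Ck+\frac12\sum_X\big||S\cap X|-|Z\cap X|\big| .
$$
By the triangle inequality, the term of the sum belonging to $X$ has expectation at least $\frac12\mathbb E|e(X)|$. Applying (10) to the small components gives
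$$
\mathbb E\big[|S|-\lambda(S,Z)\big]\ge k\left(\frac{a\delta}{8\sqrt{1+6aC/\delta}}-C-\frac{\varepsilon a}2\right).
$$
For large fixed $a$ and $\varepsilon=1/a$, this is at least $k$. Thus (d)⇒(a). ∎

## S5 Proof of Theorem 2

The first assertion follows from (4). Now let $g$ be undirected with degrees at most $\Delta$, and let $\mathcal L=\mathcal N$.

Suppose that the conclusion about pinpointing holds. Then the sequence is cohesive by Theorem 1. Take $a=\varepsilon=1$, and let $u$ be pendant with separating node $c$. With probability at least $(1-2k/N)^{N/k}$, which tends to $e^{-2}$, the component of $u$ in $g-c$ contains no sensor. In that event $u\in\operatorname{cl}(\{c\})$. Then either $u$ has rank zero or $c\in\operatorname{cl}(\{u\})$, and in both cases an error at $u$ is not pinpointed. So there are only $o(N)$ pendant nodes.

It remains to show that a cohesive sequence with $o(N)$ pendant nodes is doubly cohesive. Let $U,W$ attain $\operatorname{Fr}_1(C)$, and put $m=CN/k$. By cohesion, only $o(N)$ nodes of $U$ lie in $W$ or in components of $g-W$ with at most $2m$ nodes of $U$.

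Every other $u\in U$ has a further node $c_u$ such that its component $X_u$ in $g-W-c_u$ contains at most $m$ nodes of $U$. These sets are pairwise nested or disjoint. Otherwise connectedness would give $c_u\in X_v$ and $c_v\in X_u$ for two intersecting sets. Then $X_u\cup X_v$ would be a whole component of $g-W$ with at most $2m$ nodes of $U$, which we have excluded.

Consider the maximal sets $X_u$, which are disjoint. Those with at most $N/k$ nodes and no neighbour in $W$ consist of pendant nodes. There are at most $k+\Delta Ck$ others. After deleting $W$ and one separating node for each of these, each of their nodes reaches at most $m$ nodes of $U$. By cohesion they contain $o(N)$ nodes of $U$. Hence $|U|=o(N)$. ∎

## S6 Recovery from noisy data

Throughout this section (A1) holds, and $c$ denotes constants depending only on $D$. Note that $\|H\|\le3D$. We condition on $Z$, and write
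$$d(u,X)=\operatorname{dist}\big(\pi_u,\operatorname{span}\{\pi_v:v\in X\}\big)\in[0,1].$$

### S6.1 Few columns are almost dependent

**Lemma 4.** *Almost surely, $\operatorname{rank}\Pi_X=\lambda(X,Z)$ for all $X$. If $\lambda(X,Z)=|X|$, the volume spanned by the columns of $\Pi_X$ satisfies $\mathbb E\log(1/\operatorname{vol}\Pi_X)\le cN$.*

**Proof.** Let $\zeta$ be one of the random weights, and let $z_0,z_1\in\mathbb C$. Then
$$\mathbb E|z_0+z_1\zeta|^{-1/2}\le6D\max\{|z_0|,|z_1|\}^{-1/2}. \tag{12}$$
If $|z_0|\ge2|z_1|$, this follows from $|z_0+z_1\zeta|\ge|z_0|/2$. Otherwise it follows from $\int_{-1}^1|t-z|^{-1/2}dt\le4$, valid for all $z\in\mathbb C$.

Let disjoint paths link all of $X$ onto $Z'\subseteq Z$. Let $\mu$ be the determinant of the columns $e_v$, $v\in X$, and $He_u$, $u\notin Z'$. It is affine in each weight. The product of the weights on the paths arises from exactly one term of the determinant. Its coefficient is, up to sign, the product of $i\omega-A_{vv}$ over the nodes off the paths. This has modulus at least $D^{-N}$.

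Apply (12) to the at most $DN$ weights in turn, each time keeping the part which contains this coefficient. This gives
$$\mathbb E|\mu|^{-1/2}\le(6D)^{DN}D^{N/2}.$$
In particular $\mu\ne0$ almost surely, and the case $X=\emptyset$ shows that $H$ is almost surely invertible. Orthogonalizing the columns $He_u$, $u\notin Z$, first and the columns $e_v$ next gives $|\mu|\le(3D)^N\operatorname{vol}\Pi_X$. Jensen's inequality now gives the volume bound. It also follows that $\operatorname{rank}\Pi_X\ge\lambda(X,Z)$ for all $X$.

For the reverse inequality, put $\Phi=\operatorname{cl}(X)$. The vectors $He_u$, $u\in\Phi\setminus\operatorname{ex}\Phi$, are independent, are supported in $\Phi$, and lie in $\ker\Pi$. So $\operatorname{rank}\Pi_\Phi\le|\operatorname{ex}\Phi|=\lambda(X,Z)$ by Lemma 1. ∎

A lower bound on a product limits the number of small factors. Lück [17] used this idea for eigenvalues. We apply it to distances, with the columns in random order. Let $S_t$ be as in Section S3, and put
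$$n_\gamma(t)=\#\{u\in\mathcal L:0<d(u,S_t-u)<\gamma\}.$$

**Lemma 5.** $\displaystyle\int_0^1\mathbb E\,n_\gamma(t)\,dt\le\frac{cN}{\log(1/\gamma)}$.

**Proof.** Put $d_u=d(u,S_{t_u}-u)$. By Lemma 4, the nodes with $d_u>0$ almost surely form the basis $X$ of the gammoid chosen greedily in the order of the times. This basis does not depend on $A$. Gram–Schmidt orthogonalization gives $\prod_{u\in X}d_u=\operatorname{vol}\Pi_X$. Since all $d_u\le1$,
$$\log(1/\gamma)\;\mathbb E\,\#\{u:0<d_u<\gamma\}\le cN .$$
Conditioning on $t_u=t$ in the term belonging to $u$ identifies this expectation with the integral. ∎

### S6.2 Proof of Theorem 4

**Step 1: the data equation.** By the Cauchy–Schwarz inequality, row $v$ of $\mathcal Fz$ has norm at most the root mean square of $z_v$. The same holds for the operator $\mathcal F'$ with cosine in place of sine. Integration by parts in each window gives
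$$H\mathcal Fx=\mathcal Fw+\mathcal F\big(b+f(x)-Ax\big)+\frac\pi\ell\,\mathcal F'x .$$
The matrix $\Pi H$ annihilates the unmeasured coordinates. By (A2) and (A3),
$$R=\Pi\Omega+E,\qquad\|E\|_F\le4D\gamma^5\sqrt N . \tag{13}$$

**Step 2: the subspace test.** Let $P_{\mathcal V}$ and $P_S$ be the orthogonal projections onto $\mathcal V$ and onto the range of $\Pi_S$. Since $\Omega_S\Omega_S^*\succeq I$,
$$\|(I-P_{\mathcal V})\Pi_S\|_F\le\|(I-P_{\mathcal V})\Pi\Omega\|_F\le\gamma^3\sqrt N+\|E\|_F .$$
Each $v\in S\setminus Q$ contributes more than $\gamma^2/4$ to the square of the left side. Hence
$$|S\setminus Q|\le c\gamma^4N . \tag{14}$$

Next, $RR^*\succeq\gamma^6P_{\mathcal V}$ and $(I-P_S)R=(I-P_S)E$. Therefore
$$\|(I-P_S)P_{\mathcal V}\Pi\|_F\le\gamma^{-3}\|E\|_F .$$
If $u\in Q$ and $d(u,S)\ge\gamma$, then column $u$ of the matrix on the left has norm at least $\gamma/2$. Thus
$$\#\{u\in Q:d(u,S)\ge\gamma\}\le c\gamma^2N . \tag{15}$$

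**Step 3: the regression.** For a node set $X$, put $G_X=\gamma^3(\Pi_X^*\Pi_X+\gamma^3I)^{-1}$, so that $0\preceq G_X\preceq I$. We have
$$
\hat\Omega_Q-\Omega_Q=-G_Q\Omega_Q+(\Pi_Q^*\Pi_Q+\gamma^3I)^{-1}\Pi_Q^*\big(\Pi_{S\setminus Q}\Omega_{S\setminus Q}+E\big).
$$
The operator in front of the last bracket has norm at most $\gamma^{-3/2}/2$. Each row of $\Omega$ has norm at most $\kappa$. Using (13), (14), $\Omega_S\Omega_S^*\preceq\kappa^2I$ and $G_Q^2\preceq G_Q$, we get
$$\|\hat\Omega-\Omega\|_F^2\le c\kappa^2\Big(\gamma N+\sum_{v\in S\cap Q}(G_Q)_{vv}\Big). \tag{16}$$

The variational formula for a diagonal entry of an inverse reads
$$
(G_X)_{vv}=\frac{\gamma^3}{\min\{\|\Pi z\|^2+\gamma^3\|z\|^2:\operatorname{supp}z\subseteq X,\ z_v=1\}} . \tag{17}
$$
So this entry increases with $X$, and it is at most $\gamma^3/d(v,X-v)^2$.

**Step 4: comparison with the gammoid.** Realize $S$ as $S_p$ with $p=k/L$, and let $t\in[p,(1+\varepsilon/2)p]$. Put $\Phi=\operatorname{cl}(S_t)\cap\mathcal L$ and $X=Q\setminus\Phi$. By Lemma 4, each $u\in X$ satisfies $0<d(u,S_t-u)\le d(u,S)$. Hence (15) gives
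$$|X|\le n_\gamma(t)+c\gamma^2N .$$

By block inversion, the $\Phi$-block of $G_{\Phi\cup X}$ exceeds $G_\Phi$ by a positive semidefinite matrix of rank at most $|X|$. This matrix is bounded by $I$, so its trace is at most $|X|$. Together with the monotonicity in (17), this yields
$$\sum_{v\in S\cap Q}(G_Q)_{vv}\le|X|+\sum_{v\in S}(G_\Phi)_{vv}.$$

If $v\in S$ is pinpointed in $S_t$, then (2) and Lemma 4 give $d(v,\Phi-v)=d(v,S_t-v)>0$. With at most $n_\gamma(t)$ exceptions this distance is at least $\gamma$, and then $(G_\Phi)_{vv}\le\gamma$. All other diagonal entries are at most one.

Let $n_*$ be the number of errors not pinpointed in $S_{(1+\varepsilon/2)p}$. It bounds the number of nodes of $S$ not pinpointed in $S_t$. Thus (16) becomes
$$\|\hat\Omega-\Omega\|_F^2\le c\kappa^2\big(\gamma N+n_\gamma(t)+n_*\big).$$

The bracket does not depend on the record. Average it over $t$, take the conditional expectation given $(A,S,Z)$, and multiply by $4c$ to define $\Xi$. We have $\mathbb E\,n_*=\Upsilon$. By Lemma 5, the average of $\mathbb E\,n_\gamma(t)$ is at most $cN^2/(\varepsilon k\log(1/\gamma))$. The term $\gamma N$ obeys the same bound. This proves the estimate for $\mathbb E\,\Xi$.

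Finally, the rows of $\Omega$ have norm at least one on $S$ and vanish elsewhere. Every node of $\hat S\triangle S$ therefore contributes at least $1/4$ to $\|\hat\Omega-\Omega\|_F^2$. ∎
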